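# Global Convergence Rates and Worst-Case Complexity of a Primal-Dual Energy Minimization Algorithm for Parallel Processing

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the primal-dual algorithm of Bampis et al. [1] for minimizing energy in a preemptive open shop with $m$ processors, $n$ jobs and power function $s^\alpha$. Lennerstad [8] proved linear convergence near the solution when $m\ne n$. For all $m$ and $n$, we bound the number of exactly computed rounds, counted from the starting point, that bring the total deadline violation down to a fraction $\varepsilon\le\frac12$ of the deadline.

With $\mu=\min(m,n)$, the worst case over all instances lies between $(\mu-1)(\frac1{\alpha\varepsilon}-1)$ and $\mu(\frac1{\alpha\varepsilon}+2)$. If the positive works differ by a factor of at most $\rho$, then $O(\mu(\rho(m+n))^{\alpha+1}\log\frac1\varepsilon)$ rounds suffice. If moreover all $mn$ works are positive, $O(\tau\log\frac n\varepsilon)$ rounds suffice, where $\tau=1+\rho\mu/(|m-n|+1)$. When $\mu,\rho,\tau$ exceed absolute constants, both coefficients of $\log\frac1\varepsilon$ have optimal order, the first for fixed $\alpha$ and $m=\Theta(n)$. Finally, the algorithm is not polynomial in the input length and $\log\frac1\varepsilon$, which answers the question left open in [1].

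## I. INTRODUCTION

A processor with adjustable speed saves energy by running as slowly as its deadlines allow. In an open shop the speeds cannot be chosen one processor at a time, since each job must also divide its available time between the processors. Bampis, Chau, Letsios, Lucarelli and Milis [1] gave a simple primal-dual algorithm that adjusts processors and jobs in turn. They proved that it converges, and left open whether it does so in polynomial time.

The closest result to ours is due to Lennerstad [8]. By linearizing at the solution, he obtained the complexity $O(mn\log\frac1\varepsilon)$ for $m\neq n$, in a neighbourhood whose size is set by the roundoff error. The constant depends on the unknown solution, and the time needed to reach the neighbourhood is not estimated.

**Related work.** The scheduling problem itself can be solved in polynomial time by convex cost flows [2], and convex cost flows admit almost-linear time algorithms under regularity assumptions [4]. Our subject, as in [8], is the complexity of the algorithm of [1].

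That algorithm is a dual block coordinate ascent. Luo and Tseng [9] used error bounds to prove linear convergence for a broad class of such methods, with constants that depend on the instance. What is new here is therefore the explicit global bounds and their optimality, rather than linear convergence as such. Comparison arguments for monotone iterations on networks go back to Rheinboldt [11] and to Bertsekas and El Baz [3]. Taking maxima of subsolutions, as we do below, is the idea of Perron's method.

With an entropy cost and equality constraints, the analogous iteration is Sinkhorn's algorithm. For that algorithm, linear rates are studied in [5] and [7], logarithmic iteration bounds under a density condition in [6], and $O(1/k)$ rates in [10] and [12]. The constants in the last two papers depend on the size of the costs or of the dual variables. The $O(1/k)$ rate proved here for the power cost does not depend on the numerical data.

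**Problem formulation.** We are given processors $M_1,\dots,M_m$, jobs $J_1,\dots,J_n$, a deadline $d$ and works $w_{ij}\ge0$. A pair $(i,j)$ with $w_{ij}>0$ is an *operation* of $J_j$ on $M_i$. Operations can be preempted, but two operations sharing a job or a processor cannot overlap. Running at speed $s$ requires power $s^\alpha$, where $\alpha>1$. All operations are to be finished by time $d$ with minimum energy.

An instance has *spread* $\rho$ if the ratio of any two positive works is at most $\rho$. It is *complete* if all $mn$ works are positive.

**Contribution of this paper.** Theorem 1 removes both the neighbourhood and the condition $m\ne n$ from the main theorem of [8], and makes its constant explicit. It also bounds the number of rounds independently of the works.

Theorem 2 gives lower bounds. They show that the work-independent bound has the correct leading constant $1/\alpha$, and that the linear rates have the correct order in the parameter ranges stated there. They also show that one processor and two jobs can require exponentially many rounds.

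Theorem 3 shows that, for fixed $\alpha$, relative error $\varepsilon$ in the energy takes $\Theta(1/\varepsilon)$ rounds in the worst case. Its upper bound does not depend on $m$, $n$ or the works.

## II. THE CONVEX PROBLEM AND THE PRIMAL-DUAL ALGORITHM

### A. The convex problem

We divide all works by $d$, so that the deadline is $1$, and write $a=1/\alpha$. Sums over $i$ or $j$ of terms indexed by $ij$ run over operations only. At speed $s_{ij}$ an operation takes time $t_{ij}=w_{ij}/s_{ij}$. The *loads* of $M_i$ and $J_j$ are
$$r_i=\sum_j t_{ij},\qquad c_j=\sum_i t_{ij}.$$
The convex problem of [1] is
$$\min\sum_{i,j}w_{ij}s_{ij}^{\alpha-1}\quad\text{subject to all } r_i\le1 \text{ and all } c_j\le 1 .$$
The objective is strictly convex in the times $t_{ij}$, so the optimal speeds are unique. We denote the optimal energy by $\mathrm{OPT}$.

### B. The complementary problem

Write the Lagrange multipliers as $(\alpha-1)\beta_i\ge0$ and $(\alpha-1)\gamma_j\ge0$, and put $y_{ij}=\beta_i+\gamma_j$. The Lagrangian is minimized by $s_{ij}=y_{ij}^a$. Thus a pair $(\beta,\gamma)$ determines the times
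$$t_{ij}=w_{ij}\,y_{ij}^{-a},\tag{1}$$
with $t_{ij}=\infty$ if $y_{ij}=0$. The pair is a *solution* if
$$r_i\le1,\quad c_j\le1,\quad \beta_i(1-r_i)=0,\quad\gamma_j(1-c_j)=0\tag{2}$$
for all $i,j$. Every solution gives the optimal speeds.

### C. The primal-dual algorithm

Given $\beta\geq0$, let $G_j(\beta)$ be the least $\gamma_j\ge0$ for which $c_j\le1$. Given $\gamma\geq0$, let $F_i(\gamma)$ be the least $\beta_i\ge0$ for which $r_i\le1$. Then (2) is equivalent to $\beta=F(\gamma)$, $\gamma=G(\beta)$. The algorithm is
$$\beta^0=0,\qquad\gamma^k=G(\beta^k),\qquad\beta^{k+1}=F(\gamma^k).$$
A *round* consists of a *processor step*, which computes $\beta^{k+1}$, and a *job step*, which computes $\gamma^{k+1}$. We take these one-dimensional equations to be solved exactly. In the accounting of [8], a round costs $O(mn)$ floating point operations.

Inequalities and maxima of vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. For $\theta\ge0$,
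$$\beta'\le\beta+\theta\quad\Longrightarrow\quad G(\beta)\le G(\beta')+\theta,\tag{3}$$
because the job loads at $(\beta,G(\beta')+\theta)$ are at most those at $(\beta',G(\beta'))$. The same holds for $F$. Hence both maps are continuous and reverse order.

It follows that $\beta^k$ increases and $\gamma^k$ decreases. Since $\beta^k\le F(0)$, the iterates converge to a solution $(B,\Gamma)$, as shown in [1]. By induction, $\beta^k\le B'$ for every solution $(B',\Gamma')$, so $B$ is least among all solutions. A processor step lowers each load $r_i>1$ to $1$ and leaves the other processors unchanged.

A superscript $k$ refers to the pair $(\beta^k,\gamma^k)$, and a star refers to $(B,\Gamma)$. Multiplying all works by $\lambda$ multiplies the iterates by $\lambda^\alpha$ and does not change the times. For an instance of spread $\rho$ we may therefore assume that all positive works lie in $[1,\rho]$, and we then call it *normalized*.

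## III. MAIN RESULTS

Following [8], we measure the error by the *total non-feasibility*, here without linearization:
$$E_k=\sum_i(r_i^k-1)^+,\qquad R(\varepsilon)=\min\{k:E_k\le\varepsilon\}.$$
We shall see that $E_k$ never increases, and that every processing time is within $E_k$ of its optimal value. Put
$$\mu=\min(m,n),\qquad\tau=1+\frac{\rho\mu}{|m-n|+1}.$$

**Theorem 1:** Let $\alpha>1$ and $m,n\ge1$.

(a) For every instance and every $\varepsilon>0$,
$$R(\varepsilon)\le\min(m,n-1)\Big(\frac1{\alpha\varepsilon}+1+\frac1\alpha\Big).$$

(b) For every instance of spread $\rho$ and $0<\varepsilon\le\frac12$,
$$R(\varepsilon)\le17\mu\,\big(\rho(m+n)\big)^{\alpha+1}\log_2\frac1\varepsilon.$$

(c) For every complete instance of spread $\rho$ and $0<\varepsilon\le\frac12$,
$$R(\varepsilon)\le18\,\tau\ln\frac n\varepsilon.$$

To state the lower bounds, define for each instance
$$R_\infty=\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\ln(1/\varepsilon)}.$$

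**Theorem 2:** Let $\alpha>1$ and $m,n\ge1$.

(a) For each $0<\varepsilon<1$ there is an instance with
$$R(\varepsilon)\ge(\mu-1)\max\Big(1,\frac1{\alpha\varepsilon}-1\Big).$$

(b) If $\mu\ge4$ and $\rho\ge16$, there is an instance of spread $\rho$ with $R_\infty\ge(\mu/20)^{\alpha+2}\rho^{\alpha+1}$.

(c) If $\mu\ge2$, $\rho\ge8$ and $\tau\ge33$, there is a complete instance of spread $\rho$ with $R_\infty\ge\tau/66$.

(d) For one processor and two jobs with works $W\ge8$ and $1$, we have $R(1/W)\ge W/(6\alpha)-1$.

For $m\ge n$, the two bounds (a) differ by at most $3(n-1)$ rounds, however small $\varepsilon$ is. In (d), for integer $W$, both the input length and $\log\frac1\varepsilon$ are $O(\log W)$. Hence the algorithm is not polynomial.

**Theorem 3:** The speeds after each processor step are feasible. For every instance and $K\geq1$, one of the first $K$ processor steps gives energy at most $(1+\frac{\alpha-1}K)\,\mathrm{OPT}$. Conversely, for fixed $\alpha$, reaching energy $(1+\varepsilon)\,\mathrm{OPT}$ in this way can require $\Omega(1/\varepsilon)$ rounds, even for $m=1$ and $n=2$.

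Section III-A develops the comparison lemmas that take the place of linearization. Section III-B relates $E_k$ to the distance from the solution. The three theorems are proved in Sections III-C to III-E.

### A. Comparison of dual vectors

For $\beta\ge0$, square brackets denote values at $(\beta,G(\beta))$. For example, $E[\beta]=\sum_i(r_i[\beta]-1)^+$. Since $t_{ij}[\beta]\le1$, we have
$$y_{ij}[\beta]\ge w_{ij}^\alpha,\tag{4}$$
so all these quantities are continuous in $\beta$. By (3), for $\theta\ge0$,
$$\beta'\le\beta+\theta\ \text{ and }\ \beta_i'=\beta_i+\theta\quad\Longrightarrow\quad y_{ij}[\beta']\ge y_{ij}[\beta]\ \text{ for all }j.\tag{5}$$

We call $\beta\ge0$ *admissible* if $r_i[\beta]\ge1$ whenever $\beta_i>0$. The vectors $0$ and $B$ are admissible. So is each $\beta^k$: if $\beta_i^k>0$, then $M_i$ had load $1$ before the last job step, and a job step lowers no load.

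**Lemma 4:** (i) If $\beta\le\beta'$, the total load at $\beta'$ is at most that at $\beta$. If in addition $\beta'$ is admissible, then $E[\beta']\le E[\beta]$. In particular, $E_{k+1}\le E_k$.

(ii) Let $b^{(1)},\dots,b^{(L)}$ be admissible, let $\theta_1=0$, and let $\theta_2,\dots,\theta_L\ge0$. Then $b=\max_l(b^{(l)}-\theta_l)$ is admissible. If $l$ attains the maximum in coordinate $i$, then $t_{ij}[b]\ge t_{ij}[b^{(l)}]$ for all $j$.

*Proof.* (i) The load $c_j[\beta]=\min(1,\sum_iw_{ij}\beta_i^{-a})$ is nonincreasing in $\beta$, which gives the first claim. Next,
$$E[\beta]=\sum_jc_j[\beta]-\sum_i\min(1,r_i[\beta]).$$
If $\beta_i'>0$, then $\min(1,r_i[\beta'])=1$. If $\beta_i'=0$, then $\beta_i=0$, and $G(\beta')\le G(\beta)$ gives $r_i[\beta']\ge r_i[\beta]$. So the second sum does not decrease from $\beta$ to $\beta'$.

(ii) We have $b\ge0$ and $b^{(l)}\le b+\theta_l$, with equality in the coordinates where $l$ attains the maximum. The inequality for the times follows from (5). If $b_i>0$, a maximizing $l$ has $b_i^{(l)}>0$, and hence $r_i[b]\ge r_i[b^{(l)}]\ge1$. ∎

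Let $P=\{i:B_i>0\}$. A processor outside $P$ is never overloaded, since an overload would make its multiplier positive. The next count is a version of Lemma 2 in [8] that also covers $m=n$.

**Lemma 5:** $|P|\le\min(m,n-1)$.

*Proof.* At the solution, each processor in $P$ has load $1$ and the total load is at most $n$. Thus $|P|\le\min(m,n)$. If $|P|=n$, then every job has load $1$ and all operations lie on processors in $P$. Subtracting a small constant from each $B_i$, $i\in P$, and adding it to every $\Gamma_j$ gives another solution. This contradicts the minimality of $B$. ∎

The following two lemmas are the key to Theorem 1(a). The first bounds the load of a processor even when each operation takes its time from a different dual vector.

**Lemma 6:** If $b^{(1)},\dots,b^{(L)}$ are admissible and $E[b^{(l)}]\le\varepsilon$ for all $l$, then for every $i$,
$$\sum_j\max_l t_{ij}[b^{(l)}]\le1+\varepsilon.$$

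*Proof.* Fix $i$ and number the vectors so that $b_i^{(1)}$ is smallest. Apply Lemma 4(ii) with $\theta_l=b_i^{(l)}-b_i^{(1)}$. Every $l$ attains the maximum in coordinate $i$, so the sum is at most $r_i[b]\le1+E[b]$. Since $b\ge b^{(1)}$ and $b$ is admissible, Lemma 4(i) gives $E[b]\le\varepsilon$. ∎

The second lemma reduces the non-feasibility to exactly $\varepsilon$, without lengthening any operation on a processor that ends up overloaded.

**Lemma 7:** Let $\beta$ be admissible and $E[\beta]\ge\varepsilon>0$. There is an admissible $b$ with $E[b]=\varepsilon$ such that, whenever $r_i[b]>1$, we have $y_{ij}[b]\ge y_{ij}[\beta]$ for all $j$.

*Proof.* For $\theta\ge0$, the admissible vectors that are at most $\beta+\theta$ form a nonempty compact set. It is closed under maxima by Lemma 4(ii). Hence it has a greatest element $b(\theta)$, namely the one with the largest coordinate sum.

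If $\theta'>\theta$, the vector $\max(0,\,b(\theta')-(\theta'-\theta))$ is admissible and at most $\beta+\theta$. Therefore
$$b(\theta)\le b(\theta')\le b(\theta)+\theta'-\theta,$$
and $E[b(\theta)]$ is continuous in $\theta$. We have $b(0)=\beta$. For large $\theta$ we have $b(\theta)\ge B$, and then $E[b(\theta)]\le E[B]=0$. So some $b=b(\theta)$ has $E[b]=\varepsilon$.

Suppose $r_i[b]>1$. A small increase of $b_i$ keeps this inequality and does not lower the load of any other processor, so it preserves admissibility. Since $b$ is greatest, we must have $b_i=\beta_i+\theta$. Now apply (5). ∎

### B. Error analysis

We regard processors and jobs as the vertices of a bipartite graph whose edges are the operations. To these vertices we attach the nonnegative errors
$$u_i^k=B_i-\beta_i^k,\qquad u_j^k=\gamma_j^k-\Gamma_j.$$

**Lemma 8:** (i) Every operation satisfies $|t_{ij}^k-t_{ij}^*|\le E_k$.

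(ii) For a normalized instance of spread $\rho$, put $Q=(\rho(m+n))^{\alpha+1}$. If $E_k<1$, then $u_v^k\le4\alpha QE_k$ for every vertex $v$.

*Proof.* We omit the superscript on $u$.

(i) Since $y_{ij}^*-y_{ij}^k=u_i-u_j$, the difference $t_{ij}^k-t_{ij}^*$ has the sign of $u_i-u_j$. For $\theta\ge0$, let $U=\{v:u_v>\theta\}$, and let $\partial U$ be the set of operations with exactly one end in $U$. Processors in $U$ have $r_i^*=1$, and jobs in $U$ have $c_j^k=1\ge c_j^*$. Hence
$$\sum_{(i,j)\in\partial U}|t_{ij}^k-t_{ij}^*|=\sum_{i\in U}(r_i^k-r_i^*)-\sum_{j\in U}(c_j^k-c_j^*)\le E_k.$$
An operation with $u_i\ne u_j$ belongs to $\partial U$ for $\theta=\min(u_i,u_j)$. This proves (i).

(ii) The algorithm acts separately on each connected component, and an isolated vertex has error zero. So we may assume that the graph is connected.

Some vertex has error zero. This is clear if there is a processor outside $P$. Otherwise $m\le n-1$ by Lemma 5, and the total load is at most $m+E_k<n$. Then some job has $c_j^k<1$, and so $\gamma_j^k=0=\Gamma_j$.

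Let $D_v$ be the degree of $v$. The multiplier of $v$ never exceeds $(\rho D_v)^\alpha$, so $y^a\le\rho(D_i+D_j)$ for all $y$ between $y_{ij}^k$ and $y_{ij}^*$. By (1), $|dy/dt|=\alpha(y^a)^{\alpha+1}/w_{ij}$. Part (i) now gives, for every operation,
$$|u_i-u_j|\le\alpha\rho^{\alpha+1}(m+n)^\alpha(D_i+D_j)E_k.$$
Sum this along a shortest path from $v$ to a vertex with error zero. In a bipartite graph, each vertex has at most two neighbours on a shortest path. The degrees along the path therefore sum to at most $2(m+n)$, and the terms $D_i+D_j$ sum to at most $4(m+n)$. ∎

### C. Proof of Theorem 1

*Proof of (a).* Suppose $E_k>\varepsilon$ for $0\le k<K$. Apply Lemma 7 to each of these $\beta^k$, and call the result $b^k$. Then
$$K\varepsilon=\sum_i\sum_{k\in\mathcal K_i}(r_i[b^k]-1),\qquad\mathcal K_i=\{k<K:r_i[b^k]>1\}.\tag{6}$$

Fix $i$ with $\mathcal K_i\ne\emptyset$. Let $z_j$ be the smallest of $y_{ij}^*$ and the numbers $y_{ij}[b^k]$, $k\in\mathcal K_i$. Lemma 6, applied to $B$ and these $b^k$, gives
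$$\sum_jw_{ij}z_j^{-a}\le1+\varepsilon.\tag{7}$$

Let $k\in\mathcal K_i$, and write $\hat y_j=y_{ij}[b^k]$ and $\delta=\beta_i^{k+1}-\beta_i^k$. By Lemma 7, $\hat y_j\ge y_{ij}^k\ge\beta_i^k$. In particular $r_i^k>1$, so $i\in P$ and $\sum_jw_{ij}(y_{ij}^k+\delta)^{-a}=1$. Therefore
$$\begin{aligned}
r_i[b^k]-1&\le\sum_jw_{ij}\big(\hat y_j^{-a}-(\hat y_j+\delta)^{-a}\big)\\
&=\sum_j\int_0^\delta\frac{a\,w_{ij}\,dx}{(\hat y_j+x)^{1+a}}
\;\le\;\sum_j\int_{\beta_i^k}^{\beta_i^{k+1}}\frac{a\,w_{ij}\,dx}{\max(z_j,x)^{1+a}}.
\end{aligned}$$
The intervals $[\beta_i^k,\beta_i^{k+1}]$ have disjoint interiors and lie in $[0,B_i]\subseteq[0,y_{ij}^*]$. Summing over $k$, and using $z_j\le y^*_{ij}$, (7) and $r_i^*=1$, we obtain
$$\begin{aligned}
\sum_{k\in\mathcal K_i}(r_i[b^k]-1)&\le\sum_j\int_0^{y_{ij}^*}\frac{a\,w_{ij}\,dx}{\max(z_j,x)^{1+a}}\\
&=\sum_j\big((1+a)w_{ij}z_j^{-a}-t_{ij}^*\big)\le a+(1+a)\varepsilon.
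\end{aligned}$$
By (6), $K\le|P|(a/\varepsilon+1+a)$. Lemma 5 completes the proof. ∎

*Proof of (b).* Normalize the instance, and suppose $E_k<1$. For $l\ge k$ we have $r_i^l\le2$, and $y_{ij}^l\ge1$ by (4). Convexity of $y^{-a}$ gives
$$(r_i^l-1)^+\le a(\beta_i^{l+1}-\beta_i^l)\sum_j\frac{t_{ij}^l}{y_{ij}^l}\le2a(\beta_i^{l+1}-\beta_i^l).$$
By Lemmas 5 and 8(ii),
$$\sum_{l\ge k}E_l\le2a\sum_{i\in P}u_i^k\le8\mu QE_k.$$
Since $E_l$ is nonincreasing, it follows that $E_{k+h}\le E_k/2$ for $h=\lfloor16\mu Q\rfloor$.

By (a), $R(\frac12)\le4\mu\le\mu Q$. From then on, at most $\log_2\frac1\varepsilon$ halvings are needed. Thus $R(\varepsilon)\le\mu Q+16\mu Q\log_2\frac1\varepsilon$, which gives the bound. ∎

*Proof of (c).* Normalize the instance. As in Theorem 3 of [8], we follow the overload through one round. Convexity allows us to do this without linearizing: for $0\le p\le q$, the function
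$$x\mapsto(x+p)^{-a}-(x+q)^{-a}\tag{8}$$
is nonnegative and nonincreasing. Note that a processor step removes exactly $E_k$ from the total load and leaves all processors feasible, and that $E_0\le n$.

*The case $m\ge n$.* By Lemma 4(i), the job step adds at most $E_k$ to the total load. It adds $w_{ij}g_j(\beta_i^{k+1})$ to operation $(i,j)$, where $g_j$ has the form (8). By Lemma 5, the processors in $P$ together receive at most $\rho(n-1)g_j(0)$ from $J_j$. The other processors have multiplier zero and together receive at least $(m-n+1)g_j(0)$. Only processors in $P$ can become overloaded, so
$$E_{k+1}\le\frac{\rho(n-1)}{\rho(n-1)+m-n+1}\,E_k\le\Big(1-\frac1\tau\Big)E_k.$$
Hence $R(\varepsilon)\le\lceil\tau\ln\frac n\varepsilon\rceil\le18\tau\ln\frac n\varepsilon$.

*The case $m<n$.* Let $f_k$ be the number of jobs with $\gamma_j^k>0$. This number is nonincreasing, and we first show that it soon drops well below $n$.

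Suppose $\gamma_j^K>0$. Each of the first $K$ job steps raises the load of $J_j$ to $1$. While $\gamma_j$ is being lowered, that load is at most $1$, so $y_{ij}\ge\max(1,\gamma_j)$ and
$$\Big|\frac{\partial c_j}{\partial\gamma_j}\Big|=a\sum_i\frac{t_{ij}}{y_{ij}}\le\frac a{\max(1,\gamma_j)}.$$
Since $\gamma_j^0\le(\rho m)^\alpha$, integration shows that these $K$ steps together add at most $\Lambda=1+\ln(\rho m)$ to the load of $J_j$.

Before each job step the total load is at most $m$. So each of the $K$ steps adds at least $f_K-m$ to the $f_K$ jobs with $\gamma_j^K>0$. Hence $K(f_K-m)\le f_K\Lambda$. With $K=\lceil2\Lambda n/(n-m)\rceil$, we get for all $k\ge K$
$$f_k\le\frac{2mn}{m+n}<n,\qquad\frac{f_k}{n-f_k}\le\frac{2m}{n-m}.$$

Now let $k\ge K$. The processor step removes $w_{ij}\tilde g_i(\gamma_j^k)$ from operation $(i,j)$, where $\tilde g_i$ has the form (8). The share taken from jobs with $\gamma_j^k>0$ is therefore at most $\rho f_k/(\rho f_k+n-f_k)$. These jobs had load $1$, so in the job step they regain at most what they lost. The other jobs regain nothing. Thus
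$$E_{k+1}\le\frac{\rho f_k}{\rho f_k+n-f_k}\,E_k\le\Big(1-\frac1{4\tau}\Big)E_k,$$
where we used $1+2\rho m/(n-m)\le4\tau$.

Finally, $\Lambda\le\ln(mn)+\rho/n$, and both $n/(n-m)$ and $\rho/(n-m)$ are at most $2\tau$. So $K\le1+4\tau+8\tau\ln n$. Since $\ln\frac n\varepsilon>1$,
$$R(\varepsilon)\le K+1+4\tau\ln\frac n\varepsilon\le18\tau\ln\frac n\varepsilon.\qquad∎$$

### D. Proof of Theorem 2

We construct instances from their solutions. On a connected bipartite graph, choose times $t_{ij}^*>0$ and multipliers $B,\Gamma\ge0$ that satisfy (2), with $y_{ij}^*>0$ on every edge. Put
$$w_{ij}=t_{ij}^*(y_{ij}^*)^a.\tag{9}$$
Any processors and jobs outside the graph get no operations.

Suppose that some processor in the graph has $B_i=0$, or that some job in it has load less than $1$. Then $(B,\Gamma)$ is the limit of the algorithm. Indeed, the limit has the same speeds, so by connectedness and minimality it equals $(B-\theta,\Gamma+\theta)$ on the graph for some $\theta\ge0$. Either condition forces $\theta=0$.

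*Proof of (a).* The instance is a path on which the processors raise their multipliers one after another. We may assume $L=\mu-1\ge1$.

For $0<\eta<1$, put $\sigma(\eta)=(1-\eta)^{-\alpha}-1$. Bernoulli's inequality gives
$$\frac1{\sigma(\eta)}=\frac1{1-(1-\eta)^\alpha}-1>\frac1{\alpha\eta}-1.\tag{10}$$
By continuity we can fix $\eta\in(\varepsilon,1)$ such that $\sigma=\sigma(\eta)$ satisfies $1/\sigma>\frac1{\alpha\varepsilon}-1$. Let $h=\lceil1/\sigma\rceil$. It suffices to find an instance with $R(\varepsilon)\ge Lh$.

Use processors and jobs numbered $0,\dots,L$, and a small parameter $\lambda>0$. Define the works by (9), with
$$t_{ii}^*=1-\eta\quad(0\le i\le L),\qquad t_{i,i-1}^*=\eta\quad(1\le i\le L),$$
$$B_0=\Gamma_L=0,\qquad B_i=\lambda^{2i},\quad\Gamma_{i-1}=\lambda^{2i-1}\quad(1\le i\le L).$$
For $i\ge1$, put $x_i^k=\beta_i^k/w_{ii}^\alpha$ and $q_i^k=t_{i,i-1}^k$. All limits below are taken as $\lambda\to0$ with $k$ fixed. We have
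$$q_i^k\le\eta\Big(\frac{\lambda^{2i-1}(1+\lambda)}{\gamma_{i-1}^k}\Big)^a.\tag{11}$$
Since $\gamma_{i-1}^k\ge\lambda^{2i-1}$, this gives $\limsup q_i^k\le\eta$.

For $i\ge2$, (4) also gives
$$\gamma_{i-1}^k\ge w_{i-1,i-1}^\alpha(1-x_{i-1}^k),\qquad\text{where } w_{i-1,i-1}^\alpha\ge(1-\eta)^\alpha\lambda^{2i-2}.$$
So by (11), $q_i^k\to0$ whenever $\limsup x_{i-1}^k<1$.

If the next processor step changes $\beta_i$, it makes $r_i=1$ and so leaves $t_{ii}\ge1-q_i^k$. That is, $\beta_i^{k+1}+\gamma_i^k\le w_{ii}^\alpha(1-q_i^k)^{-\alpha}$. Together with (4), this shows that in all cases
$$x_i^{k+1}-x_i^k\le(1-q_i^k)^{-\alpha}-1.$$

It follows by induction on $i$ that
$$\limsup x_i^k\le\sigma\,\big(k-(i-1)h\big)^+.$$
Indeed, every increment has upper limit at most $\sigma$, which settles $i=1$. For $i\ge2$ and $k<(i-1)h$, the induction hypothesis gives $\limsup x_{i-1}^k\le\sigma(h-1)<1$. So the first $(i-1)h$ increments of $x_i$ tend to zero.

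For small enough $\lambda$ we therefore have $x_L^k<1$ for all $k<Lh$. For these $k$, (4) gives $\gamma_L^k>0$, so the only operation of job $L$ has $t_{LL}^k=1$. By Lemma 8(i), $E_k\ge1-t_{LL}^*=\eta>\varepsilon$. ∎

For (b) and (c) we show that a weakly attached part of the graph converges slowly. The use of a singular value parallels the local analysis of Sinkhorn's algorithm in [7].

**Lemma 9:** Let $I\subseteq P$ and $J\subseteq\{j:\Gamma_j>0\}$ be nonempty, and suppose that every vertex of $I\cup J$ has a neighbour in $I\cup J$. Put $A_{ij}=t_{ij}^*/y_{ij}^*$ for operations, and $A_{ij}=0$ otherwise. Let $A_{\rm in}$ and $A_{\rm out}>0$ be the sums of $A_{ij}$ over the operations with both ends and with exactly one end in $I\cup J$, respectively. Then $R_\infty\ge A_{\rm in}/A_{\rm out}$.

*Proof.* For $j\in J$ we have $c_j^k=c_j^*=1$. By the mean value theorem,
$$\sum_iA_{ij}^k(u_i^k-u_j^k)=0,$$
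with positive coefficients $A_{ij}^k\to A_{ij}$ as $k\to\infty$. Similarly, for $i\in I$ with $\beta_i^{k+1}>0$,
$$\sum_j\tilde A_{ij}^k(u_i^{k+1}-u_j^k)=0,$$
with positive $\tilde A_{ij}^k\to A_{ij}$. If instead $\beta_i^{k+1}=0$, which happens for only finitely many $k$, then $u_i^{k+1}=B_i>0$. Starting from $u_i^0=B_i$, induction shows that the errors on $I\cup J$ are always positive.

Let $A=(A_{ij})_{i\in I,j\in J}$. Let $N_I$ and $N_J$ be the diagonal matrices whose entry at a vertex is the sum of $A_{ij}$ over all its operations. Put $M=N_I^{-1}AN_J^{-1}A^T$. Dropping the nonnegative errors outside $I\cup J$, we get
$$u_I^{k+1}\ge(1-\delta)Mu_I^k$$
for any fixed $\delta\in(0,1)$ and all large $k$.

The spectral radius of $M$ is $\kappa=\|N_I^{-1/2}AN_J^{-1/2}\|_2^2$. Testing this norm with the vectors $N_I^{1/2}\mathbf 1$ and $N_J^{1/2}\mathbf 1$ gives
$$\kappa\ge\frac{A_{\rm in}^2}{\operatorname{tr}N_I\,\operatorname{tr}N_J}\ge e^{-A_{\rm out}/A_{\rm in}}.$$
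The last step uses $\operatorname{tr}N_I+\operatorname{tr}N_J=2A_{\rm in}+A_{\rm out}$ and $x\le e^{x-1}$.

Since $M$ is nonnegative, $\|M^k\mathbf 1\|_\infty\ge\kappa^k$. Hence $\|u_I^k\|_\infty\ge C((1-\delta)\kappa)^k$ for some $C>0$. By Lemma 8(ii), $E_k$ satisfies a bound of the same form. Letting $\delta\to0$ proves the lemma. ∎

*Proof of (b).* Put $f=\lfloor\mu/2\rfloor\ge2$, $x=8/(\rho f)\le1/(2f)$ and $H=x^{-\alpha}$. Take two disjoint blocks, each with $f$ processors and $f$ jobs.

- The first is a cycle of length $2f$, with all times $\frac12$ and all multipliers $1$.
- The second is complete, with all times $1/f$. One of its processors has multiplier $0$, and its other vertices have multiplier $H$.

Choose an operation $(i,j)$ in the first block and an operation $(i',j')$ with $B_{i'}=H$ in the second. Shorten both by $x$, and add operations $(i,j')$ and $(i',j)$ with time $x$. The graph is connected and all loads equal $1$.

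The works (9) lie in $[\frac14,1]$ in the first block, in $[\frac\rho{16},\frac\rho4]$ in the second, and in $[1,2]$ for the two new operations. So the instance has spread $\rho$.

Apply Lemma 9 to the first block. We have $A_{\rm in}=(f-x)/2\ge f/4$ and $A_{\rm out}=2x/(1+H)\le2x^{\alpha+1}$. Thus $R_\infty\ge(f/8)^{\alpha+2}\rho^{\alpha+1}$. The claim follows since $f\ge2\mu/5$. ∎

*Proof of (c).* Put $h=|m-n|+1$ and
$$g=\lceil8h/\rho\rceil,\qquad f=\mu-g,\qquad g'=g+h-1,\qquad x=\frac{2g'}{\rho f}.$$
The assumptions give $g\le h$ and $g\le\lceil\mu/4\rceil\le\mu/2\le f$. Consequently
$$\frac{fx}g=\frac2\rho+\frac{2(h-1)}{\rho g}\le\frac12,\qquad x\le\frac12,\qquad x\le\frac{8h}{\rho\mu}.$$
Let $z=x/(1-fx/g)$, so that $0<z\le1$.

Call the jobs the long side of the graph if $m<n$, and the processors the long side otherwise. Divide the short side into sets $X,X'$ of sizes $f,g$, and the long side into sets $Y,Y'$ of sizes $f,g'$. Assign multiplier $1$ on $X\cup Y$, multiplier $z^\alpha$ on $X'$, and multiplier $0$ on $Y'$. The times and the resulting works are as follows.

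| Ends of the operation | $t^*$ | $y^*$ | $w$ |
|---|---|---|---|
| $X,\ Y$ | $(1-x)/f$ | $2$ | $2^a(1-x)/f$ |
| $X,\ Y'$ | $x/g'$ | $1$ | $x/g'$ |
| $X',\ Y$ | $x/g$ | $1+z^\alpha$ | $(1+z^\alpha)^a\,x/g$ |
| $X',\ Y'$ | $(1-fx/g)/g'$ | $z^\alpha$ | $x/g'$ |

The load is $g/g'\le1$ on $Y'$ and $1$ elsewhere, so (2) holds. If $m<n$, the jobs in $Y'$ have load less than $1$. If $m\ge n$, the processors in $Y'$ have multiplier $0$. In both cases this solution is the limit of the algorithm. All works lie between $x/g'=2/(\rho f)$ and $2/f$, so the instance is complete and has spread $\rho$.

Apply Lemma 9 to $X\cup Y$. Here $A_{\rm in}=f(1-x)/2\ge f/4$ and $A_{\rm out}\le2fx$. Therefore
$$R_\infty\ge\frac1{8x}\ge\frac{\tau-1}{64}\ge\frac\tau{66}.\qquad∎$$

*Proof of (d).* Scale the works to $w_{11}=1$ and $w_{12}=\eta=1/W$. Write $\beta^k$ for the single processor multiplier, and put $\sigma=\sigma(4\eta)$.

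If $\beta^{k+1}\ge\frac14$, then after the processor step $t_{12}\le4\eta$ and $t_{11}=1-t_{12}$. Hence $\beta^{k+1}+\gamma_1^k\le1+\sigma$, while $\beta^k+\gamma_1^k\ge1$ by (4). So $\beta^{k+1}\le\beta^k+\sigma$ in this case, and induction gives
$$\beta^k\le\tfrac14+k\sigma\qquad\text{for all }k.\tag{12}$$

As long as $\beta^k<1$, we have $t_{11}^k=1$ and
$$E_k=t_{12}^k=\eta\max(\beta^k,\eta^\alpha)^{-a}>\eta.$$
By (12) and (10),
$$R(\eta)\ge\frac3{4\sigma}\ge\frac34\Big(\frac W{4\alpha}-1\Big)\ge\frac W{6\alpha}-1.\qquad∎$$

In this last example the algorithm reaches the exact solution at most one round after $\beta^k\ge1$. An analysis near the solution therefore cannot detect the delay.

### E. Proof of Theorem 3

The pair $(\beta^{k+1},\gamma^k)$ is feasible, since a processor step makes all processors feasible and raises no job load. Let $\Phi_k$ be its energy and let $\tilde c_j\le1$ be its job loads.

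For any pair with finite loads, the energy is $\Phi=\sum_{i,j} t_{ij}y_{ij}=\sum_i\beta_ir_i+\sum_j\gamma_jc_j$. Since the speeds minimize the Lagrangian, weak duality gives
$$\mathrm{OPT}\ge\Phi-(\alpha-1)\Big(\sum_i\beta_i(1-r_i)+\sum_j\gamma_j(1-c_j)\Big).$$
At $(0,\gamma^0)$ this says $\sum_j\gamma_j^0\le\mathrm{OPT}$. At $(\beta^{k+1},\gamma^k)$ it says
$$\Phi_k-\mathrm{OPT}\le(\alpha-1)\sum_j\gamma_j^k(1-\tilde c_j).$$

Replacing $\gamma_j^k$ by $\tilde c_j\gamma_j^k$ multiplies each $y_{ij}$ by at least $\tilde c_j$, and so leaves $J_j$ with load at most $\tilde c_j^{\,1-a}\le1$. Hence $\gamma_j^{k+1}\le\tilde c_j\gamma_j^k$, and
$$\sum_{k\ge0}(\Phi_k-\mathrm{OPT})\le(\alpha-1)\sum_{k\ge0}\sum_j(\gamma_j^k-\gamma_j^{k+1})\le(\alpha-1)\,\mathrm{OPT}.$$
All terms on the left are nonnegative, so one of the first $K$ is at most $(\alpha-1)\mathrm{OPT}/K$.

For the lower bound, take the instance with works $1$ and $\eta\le\frac18$ from the proof of Theorem 2(d). Both optimal speeds equal $S=1+\eta$, and $\mathrm{OPT}=B_1=S^\alpha$. Let
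$$\varphi(x)=x^{\alpha-1}+\frac{\alpha-1}x-\alpha.$$
This function is nonnegative, and it is positive and decreasing on $(0,1)$. The energy of feasible speeds is at least their Lagrangian at the optimal multipliers, which equals
$$\mathrm{OPT}+S^{\alpha-1}\sum_jw_{1j}\,\varphi(s_{1j}/S).$$
By (12), in the first $\lfloor1/(4\sigma)\rfloor$ processor steps we have $s_{12}^\alpha\le\frac12+\eta^\alpha\le\frac58$. In all these steps the relative error is at least $\frac89\eta\,\varphi\big((5/8)^a\big)$. By (10), their number is $\Omega(1/\eta)$ as $\eta\to0$. Taking $\eta$ to be a large enough constant multiple of $\varepsilon$ completes the proof. ∎

## IV. CONCLUSIONS

The algorithm of [1] converges linearly from its starting point on every instance, with an explicit rate, but it is not a polynomial time algorithm. For $0<\varepsilon<1$, its worst-case number of rounds is $\frac{\min(m,n)}{\alpha\varepsilon}$, up to an additive $O(\min(m,n)+1/\varepsilon)$. If only the energy is to be approximated, $\lceil(\alpha-1)/\varepsilon\rceil$ rounds suffice.

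On complete instances the worst-case rate is governed by $\tau$. For bounded spread it gives $O(\log\frac n\varepsilon)$ rounds when $|m-n|=\Omega(\mu)$, and $O(n\log\frac n\varepsilon)$ rounds when $m=n$. In particular, the worst cases for $m=n$ and $m=n\pm1$ have the same order. The large experimental difference between these two cases, discussed in [8], concerns particular test instances and is not explained by our bounds. The optimal coefficient in Theorem 1(b) also remains open when $m$ and $n$ are of different orders.

## REFERENCES

[1] Bampis E., Chau V., Letsios D., Lucarelli G., Milis I., Energy minimization via a primal-dual algorithm for a convex program, Proceedings of the 12th International Symposium on Experimental Algorithms (SEA), LNCS, Springer, 2013.

[2] Bampis E., Letsios D., Lucarelli G., Green scheduling, flows and matchings, *Theoretical Computer Science*, 579:126–136, 2015.

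[3] Bertsekas D., El Baz D., Distributed asynchronous relaxation methods for convex network flow problems, *SIAM Journal on Control and Optimization*, 25:74–85, 1987.

[4] Chen L., Kyng R., Liu Y., Peng R., Probst Gutenberg M., Sachdeva S., Maximum flow and minimum-cost flow in almost-linear time, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science (FOCS), 2022.

[5] Franklin J., Lorenz J., On the scaling of multidimensional matrices, *Linear Algebra and its Applications*, 114/115:717–735, 1989.

[6] He K., Dimension-free Sinkhorn for optimal transport: bypassing extremal costs, arXiv:2604.03787, 2026.

[7] Knight P., The Sinkhorn–Knopp algorithm: convergence and applications, *SIAM Journal on Matrix Analysis and Applications*, 30:261–275, 2008.

[8] Lennerstad H., Local linear time convergence of primal-dual energy minimization algorithm for parallel processing, Blekinge Institute of Technology.

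[9] Luo Z.-Q., Tseng P., On the convergence rate of dual ascent methods for linearly constrained convex minimization, *Mathematics of Operations Research*, 18(4):846–867, 1993.

[10] Peyré G., Robust sublinear convergence rates for iterative Bregman projections, arXiv:2602.01372, 2026.

[11] Rheinboldt W., On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows, *Journal of Mathematical Analysis and Applications*, 32:274–307, 1970.

[12] Wang G., Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis, arXiv:2606.28973, 2026.
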